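# A short proof of well-posedness for the anisotropic inf-convolution BV model of dynamic reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the well-posedness theorem of Bergounioux and Papoutsellis for their spatial-temporal infimal convolution model, with Lipschitz weights bounded away from zero. The fidelity is either an $L^q$ distance or the Kullback–Leibler divergence for bounded nonnegative Radon data. The divergence is taken over the hyperplanes that meet the domain, with the usual convention at zero. Existence follows from one compactness argument, without exactness or lower semicontinuity of the infimal convolution. If the operator is injective and $q>1$, or if the Radon datum is bounded away from zero, the solution is unique, and stability follows from one midpoint inequality.

**Key words.** Spatio-temporal regularization, infimal convolution, total variation, Kullback–Leibler divergence, well-posedness

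**AMS subject classifications.** 49J45, 49K40, 65J20, 68U10

## 1. Introduction.

We consider the recovery of an image sequence $u$ from a degraded observation $g$ of $\mathcal Au$, where $\mathcal A$ is a linear operator. Bergounioux and Papoutsellis [5] proposed to minimize

$$\mathcal H(g,\mathcal Au)+F_{\boldsymbol\lambda}\#F_{\boldsymbol\mu}(u).\tag{1.1}$$

The fidelity $\mathcal H$ is an $L^q$ distance or a Kullback–Leibler divergence. The regularizer is the infimal convolution of two total variations, each of which weights space and time separately. It is an anisotropic, time-weighted counterpart of the regularizer of Holler and Kunisch [12], whose construction goes back to Chambolle and Lions [7]. The main result of [5] is that this problem is well posed: Theorems 4.2, 4.3 and 4.4 there give existence, uniqueness and stability. We reprove all three. The Radon fidelity needs a small correction, without which existence fails for $g=0$; see Remark 3.1.

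The proof in [5] adapts the method of Acar and Vogel [1]. It characterizes BV by slices and shows that the infimal convolution is comparable to a total variation, exact and lower semicontinuous. It then bounds the mean of a minimizing sequence, separately for each fidelity. The compactness argument is run again for stability.

The most economical route we know in the literature is the abstract theory of Gao and Bredies [9, Section 3] and Bredies and Holler [6, Sections 2.2 and 4.2]. One first proves that an infimal convolution of suitable seminorms is lower semicontinuous and coercive modulo its kernel, and then applies the direct method. Stability takes a further compactness argument. This requires coercivity that is uniform in the data, and a lower semicontinuity inequality in which the datum and the unknown both vary; see also [11, Assumption (G) and Corollary 2.7].

Our proof uses none of these intermediate results. It rests on two observations.

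- *Existence.* A minimizing sequence is the sum of two BV-bounded sequences and a sequence in a fixed finite-dimensional space. We pass to the limit in these three pieces, so the infimal convolution needs no separate study.
- *Stability.* Let $u$ and $u_n$ be the solutions for $g$ and for $g_n\to g$. Reflecting $g_n$ through $g$ shows that $(u+u_n)/2$ is a minimizing sequence for the *unperturbed* problem. Its convergence is then already known from existence and uniqueness.

Several ingredients are borrowed. Minimization over the components of an infimal convolution is standard; see [4, Section 8.5] and [5, Section 4.3]. We treat the finite-dimensional piece as in [9, Proposition 6] and [6, Theorem 2.11]. A linear lower bound for a Kullback–Leibler fidelity appears in [10, Lemma 5.5]. The link between convergence of minimizing sequences and stability is classical [3], and the reflection is the one used to prove continuity of convex functions [8, Chapter I]. We have not found its present use for stability in earlier work.

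We do not need the hypothesis $\mu_2=\kappa\lambda_2$ of [5], nor conditions (3.9)(ii)–(iii) there on the operator. We regard this as a by-product: for existence, the same generality can also be reached through [9].

*Outline of the paper:* Section 2 lists the textbook facts on BV that we use. Section 3 defines the model and checks the elementary properties of its terms. Existence, uniqueness and stability are proved in Section 4.

## 2. Preliminaries.

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a nonempty bounded open set with Lipschitz boundary. Put $\mathcal T=(0,T)$ and $Q=\mathcal T\times\Omega$. For an open set $O\subset\mathbb R^N$ and $w\in L^1(O)$, let

$$\mathrm{TV}(w)=\sup\Big\{\int_O w\operatorname{div}\varphi\ :\ \varphi\in C_c^1(O,\mathbb R^N),\ |\varphi|\le1\Big\},\qquad \|w\|_{\mathrm{BV}}=\|w\|_{L^1}+\mathrm{TV}(w).$$

As a supremum of continuous linear forms, TV is convex and lower semicontinuous on $L^1(O)$. It is unchanged when a locally constant function is added to $w$.

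For $w\in L^1(Q)$, we write $\mathrm{TV}_x(w)(t)$ and $\mathrm{TV}_t(w)(x)$ for the total variations of the slices $w(t,\cdot)$ and $w(\cdot,x)$. These are measurable, since the slices depend measurably on $t$ and $x$ and TV is lower semicontinuous.

Let $Z$ be the space of locally constant functions on $Q$. It is finite-dimensional, and consists of the constants when $\Omega$ is connected. We denote by $\overline w\in Z$ the mean of $w$ on each component of $Q$. A sequence converges weakly\* in $\mathrm{BV}(Q)$ if and only if it is bounded in $\mathrm{BV}(Q)$ and converges in $L^1(Q)$.

**Theorem 2.1** (see [2, Chapter 3]). *Let $1\le p\le\frac{d+1}{d}$.*

*(a) There is a constant $C$ such that $\|w-\overline w\|_{\mathrm{BV}}\le C\,\mathrm{TV}(w)$ for all $w\in\mathrm{BV}(Q)$.*

*(b) The space $\mathrm{BV}(Q)$ embeds continuously in $L^p(Q)$. Every bounded sequence in $\mathrm{BV}(Q)$ has a weakly\* convergent subsequence, and weak\* convergence implies weak convergence in $L^p(Q)$.*

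*(c) Multiplication by a Lipschitz function is a bounded operator on $\mathrm{BV}(Q)$.*

## 3. The variational model.

### 3.1. Spatial-temporal regularizer.

A *weight* is a pair $\boldsymbol\alpha=(\alpha_1,\alpha_2)$ of functions in $W^{1,\infty}(\mathcal T)$ that are bounded below by a positive constant. In particular, $\alpha_2$ and $1/\alpha_2$ are Lipschitz.

**Definition 3.1.** *For weights $\boldsymbol\alpha,\boldsymbol\lambda,\boldsymbol\mu$ and $u\in\mathrm{BV}(Q)$, set*

$$F_{\boldsymbol\alpha}(u)=\int_0^T\mathrm{TV}_x(\alpha_1u)(t)\,dt+\int_\Omega\mathrm{TV}_t(\alpha_2u)(x)\,dx,$$

$$\mathcal N(u)=F_{\boldsymbol\lambda}\#F_{\boldsymbol\mu}(u)=\inf_{v\in\mathrm{BV}(Q)}F_{\boldsymbol\lambda}(u-v)+F_{\boldsymbol\mu}(v).$$

Both functionals are convex, with values in $[0,+\infty]$. Let $K_{\boldsymbol\alpha}=\{z/\alpha_2:z\in Z\}$, a finite-dimensional subspace of $\mathrm{BV}(Q)$. If $k\in K_{\boldsymbol\alpha}$, then $\alpha_1k$ is locally constant in $x$ and $\alpha_2k$ is constant in $t$. Hence

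$$F_{\boldsymbol\alpha}(u+k)=F_{\boldsymbol\alpha}(u)\qquad\text{for all }k\in K_{\boldsymbol\alpha}.\tag{3.1}$$

**Lemma 3.1.** *Let $\boldsymbol\alpha$ be a weight.*

*(a) Every $u\in\mathrm{BV}(Q)$ can be written as $u=a+k$ with $k\in K_{\boldsymbol\alpha}$ and $\|a\|_{\mathrm{BV}}\le CF_{\boldsymbol\alpha}(u)$, where $C$ does not depend on $u$.*

*(b) $F_{\boldsymbol\alpha}$ is lower semicontinuous for the $L^1(Q)$ topology.*

*Proof.* (a) Put $w=\alpha_2u$. Split the divergence of a test field on $Q$ into its spatial and temporal parts. Fubini's theorem then gives

$$\mathrm{TV}(w)\le\int_0^T\mathrm{TV}_x(w)\,dt+\int_\Omega\mathrm{TV}_t(w)\,dx\le\max\{1,\|\alpha_2/\alpha_1\|_\infty\}\,F_{\boldsymbol\alpha}(u).$$

Take $a=(w-\overline w)/\alpha_2$ and $k=\overline w/\alpha_2$, and apply Theorem 2.1(a) and (c).

(b) Let $u_n\to u$ in $L^1(Q)$. Pass to a subsequence that realizes $\liminf F_{\boldsymbol\alpha}(u_n)$ and satisfies $\sum_n\|u_n-u\|_{L^1}<\infty$. By Fubini's theorem, almost every slice in either direction converges in $L^1$. Apply the lower semicontinuity of TV to these slices, and then Fatou's lemma. □

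### 3.2. Fitting data term.

There are two cases. In each, $\mathcal A$ is a bounded linear map from some $L^p(Q)$, with $1\le p\le\frac{d+1}d$, into a Banach space $Y$.

**Case (1).** Let $1\le q<\infty$ and $Y=L^q(Q)$, and let $\mathcal A\in\mathcal L(L^p(Q),Y)$ be arbitrary. For a datum $g\in L^q(Q)$, set

$$\mathcal H(g,y)=\tfrac1q\|y-g\|_{L^q(Q)}^q.$$

**Case (2).** Let $\mathcal A=\mathcal R$ be the Radon transform in space,

$$\mathcal Ru(t,\theta,s)=\int_{\{x\in\Omega\,:\,x\cdot\theta=s\}}u(t,x)\,d\sigma(x),$$

where $\sigma$ is the $(d-1)$-dimensional Hausdorff measure. Let $\Sigma$ be the set of $(t,\theta,s)\in\mathcal T\times S^{d-1}\times\mathbb R$ for which the hyperplane $x\cdot\theta=s$ meets $\Omega$. This set has finite measure. By Fubini's theorem, $\mathcal R$ is bounded from $L^1(Q)$ to $Y=L^1(\Sigma)$. It is injective, because the Fourier transform of $\mathcal Ru(t,\theta,\cdot)$ is that of $u(t,\cdot)$ restricted to the line $\mathbb R\theta$.

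For a datum $g\in L^\infty(\Sigma)$ with $g\ge0$, set

$$\mathcal H(g,y)=\int_\Sigma h(g,y),\qquad 
h(\gamma,z)=\begin{cases}z-\gamma+\gamma\log(\gamma/z)&\text{if }\gamma>0,\ z>0,\\ z&\text{if }\gamma=0,\ z\ge0,\\ +\infty&\text{otherwise.}\end{cases}$$

The function $h$ is nonnegative, lower semicontinuous and jointly convex. Thus, in both cases, $\mathcal H$ is nonnegative and jointly convex in $(g,y)$.

If $y>0$ a.e. and $\log y\in L^1(\Sigma)$, then

$$\mathcal H(g,y)=\int_\Sigma(y-g\log y)+\int_\Sigma(g\log g-g).\tag{3.2}$$

When $\operatorname{ess\,inf}g>0$, these two conditions hold for every $y\in Y$ with $\mathcal H(g,y)<\infty$. Indeed, $y$ is then positive a.e. and $g\log y=y-g+g\log g-h(g,y)$ is integrable.

**Lemma 3.2.** *Fix a datum $g$ in Case (1) or (2).*

*(a) The sublevel sets of $\mathcal H(g,\cdot)$ are bounded in $Y$.*

*(b) If $u_n\to u$ weakly\* in $\mathrm{BV}(Q)$, then $\mathcal H(g,\mathcal Au)\le\liminf\mathcal H(g,\mathcal Au_n)$.*

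*Proof.* In Case (1), (a) is the triangle inequality, and (b) holds because $\mathcal Au_n\rightharpoonup\mathcal Au$ in $L^q(Q)$.

In Case (2), for $\gamma,z\ge0$ we have

$$0\le h(\gamma,z/2)=h(\gamma,z)-z/2+\gamma\log2.$$

Hence $\|y\|_{L^1}\le2\mathcal H(g,y)+2\log2\,\|g\|_{L^1}$, which gives (a). For (b), note that $\mathcal Ru_n\to\mathcal Ru$ in $L^1(\Sigma)$. Apply Fatou's lemma along a subsequence that realizes the lower limit and converges a.e. □

The next lemma only serves to exclude an identically infinite energy. This point is taken for granted in [5].

**Lemma 3.3.** *In both cases, $\mathcal H(g,\mathcal A1)<\infty$.*

*Proof.* Case (1) is clear. In Case (2), by (3.2), it suffices to show that the negative part $\log^-\mathcal R1$ is integrable on $\Sigma$. We use the classical covering of $\Omega$ by star-shaped sets [13, Section 1.1.9].

By the cone property of Lipschitz sets, there is $r>0$ such that every point of $\Omega$ lies in a convex subset of $\Omega$ containing a ball of radius $2r$. That ball contains a ball $B$ of radius $r$ centered at a point of a fixed finite $r$-net of $\Omega$. So $\Omega$ is a finite union of nonempty sets $G=\{x:\operatorname{conv}(\{x\}\cup B)\subset\Omega\}$.

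Fix $G$ and $\theta$, put the origin at the center of $B$, and let $m=\sup_{x\in G}x\cdot\theta$. If $x\in G$ and $0\le s<s'=x\cdot\theta$, then $\Omega$ contains the ball with center $(s/s')x$ and radius $(1-s/s')r$. Letting $s'\to m$ gives

$$\mathcal R1(t,\theta,s)\ge c\,(1-s/m)^{d-1}\qquad(0\le s<m),$$

with $c=c(d,r)>0$. Therefore

$$\int_0^m\log^-\mathcal R1\,ds\le\operatorname{diam}\Omega\int_0^1\log^-(c\tau^{d-1})\,d\tau<\infty.$$

Negative $s$ are handled by replacing $\theta$ with $-\theta$. Sum over the sets $G$ and integrate in $(t,\theta)$. □

**Remark 3.1** (Relation with the formulation in [5]). Three points in Case (2) need to be made precise.

1. In [5], $s$ ranges over $\mathbb R$. Since $\mathcal Ru$ vanishes on hyperplanes that miss $\Omega$, the requirement $\mathcal Ru>0$ made there is meaningful only on our $\Sigma$. The condition $g\ge0$ is implicit in the use of the Kullback–Leibler divergence.

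2. The constraint $u\ge0$ is used in the proofs of [5] but does not appear in the displayed problem. We treat the problem both with and without it.

3. The fidelity in [5] is the first integral in (3.2), restricted to $y>0$ with $\log y\in L^1(\Sigma)$. If $\operatorname{ess\,inf}g>0$, this is exactly our fidelity up to a constant. For general $g$, the restriction must be relaxed, as we have done. Indeed, for $g=0$ every $u$ satisfying it has positive energy, while the energy of the constant $\varepsilon>0$ tends to $0$ with $\varepsilon$. The restricted problem then has no solution.

## 4. Well-posedness results.

Fix two weights $\boldsymbol\lambda,\boldsymbol\mu$ and let $\mathcal X=\mathrm{BV}(Q)$. In Case (2) we also allow $\mathcal X=\{u\in\mathrm{BV}(Q):u\ge0\}$. The problem is

$$\inf_{u\in\mathcal X}\ \mathcal E(g,u),\qquad\mathcal E(g,u)=\mathcal H(g,\mathcal Au)+\mathcal N(u).\tag{$\mathcal P_g$}$$

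The energy $\mathcal E$ is nonnegative and jointly convex in $(g,u)$. The infimum is finite, by Lemma 3.3 and because $\mathcal N(1)\le F_{\boldsymbol\lambda}(1)=|\Omega|\,\|\lambda_2'\|_{L^1(\mathcal T)}$.

**Theorem 4.1** (Existence). *In Cases (1) and (2), problem $(\mathcal P_g)$ has a solution. If $\mathcal A$ is injective, every minimizing sequence is bounded in $\mathrm{BV}(Q)$ and has a subsequence that converges weakly\* to a solution.*

*Proof.* Let $(u_n)$ be a minimizing sequence, which we may assume to have bounded energy. Put $K=K_{\boldsymbol\lambda}+K_{\boldsymbol\mu}$. Choose a splitting of $u_n$ that attains $\mathcal N(u_n)$ up to $1/n$, and apply Lemma 3.1(a) to both parts. With (3.1), this gives

$$u_n=a_n+b_n+k_n,\qquad k_n\in K,\qquad F_{\boldsymbol\lambda}(a_n)+F_{\boldsymbol\mu}(b_n)\le\mathcal N(u_n)+\tfrac1n,$$

where $(a_n)$ and $(b_n)$ are bounded in $\mathrm{BV}(Q)$.

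By Lemma 3.2(a), $\mathcal Ak_n=\mathcal Au_n-\mathcal Aa_n-\mathcal Ab_n$ is bounded in the finite-dimensional space $\mathcal A(K)$. A linear right inverse of $\mathcal A:K\to\mathcal A(K)$ therefore gives a bounded sequence $k_n'\in K$ with $\mathcal Ak_n'=\mathcal Ak_n$.

Along a subsequence, $a_n\to a$ and $b_n\to b$ weakly\* in $\mathrm{BV}(Q)$, and $k_n'\to k$ in $K$. Put $u=a+b+k$. Distributing $k$ between the two parts and using (3.1), we get $\mathcal N(u)\le F_{\boldsymbol\lambda}(a)+F_{\boldsymbol\mu}(b)$. Since $\mathcal A(a_n+b_n+k_n')=\mathcal Au_n$, Lemmas 3.1(b) and 3.2(b) yield

$$\mathcal E(g,u)\le\liminf_{n\to\infty}\big[\mathcal H(g,\mathcal Au_n)+F_{\boldsymbol\lambda}(a_n)+F_{\boldsymbol\mu}(b_n)\big]\le\inf_{\mathcal X}\mathcal E(g,\cdot).$$

If $\mathcal A$ is injective, then $k_n'=k_n$, so $(u_n)$ is bounded and the subsequence converges to $u$. This applies in Case (2), so the limit inherits the constraint $u\ge0$ when it is imposed. Thus $u\in\mathcal X$ in all cases, and $u$ is a solution. □

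**Theorem 4.2** (Uniqueness). *Assume that*

- *$\mathcal A$ is injective and $q>1$ in Case (1),*
- *$\operatorname{ess\,inf}_\Sigma g>0$ in Case (2).*

*Then $(\mathcal P_g)$ has exactly one solution.*

*Proof.* In both cases, $\mathcal H(g,\cdot)$ is strictly convex on its domain, $\mathcal A$ is injective and $\mathcal N$ is convex. The midpoint of two distinct solutions would therefore have smaller energy. □

**Theorem 4.3** (Stability). *Under the assumptions of Theorem 4.2, let $(g_n)$ be data converging to $g$, in $L^q(Q)$ in Case (1) and in $L^\infty(\Sigma)$ in Case (2). Let $u$ solve $(\mathcal P_g)$ and let $u_n$ solve $(\mathcal P_{g_n})$. Then the whole sequence $(u_n)$ converges to $u$ weakly\* in $\mathrm{BV}(Q)$.*

*Proof.* The reflected data $2g-g_n$ also converge to $g$, and in Case (2) they are nonnegative for large $n$. With $u$ fixed, $\mathcal E(\cdot,u)$ is continuous in the datum. This is clear in Case (1). In Case (2) it follows from (3.2), since $\log\mathcal Ru\in L^1(\Sigma)$.

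Put $v_n=(u_n+u)/2\in\mathcal X$. Joint convexity and the minimality of $u_n$ give

$$2\,\mathcal E(g,v_n)\le\mathcal E(g_n,u_n)+\mathcal E(2g-g_n,u)\le\mathcal E(g_n,u)+\mathcal E(2g-g_n,u)\longrightarrow2\,\mathcal E(g,u).\tag{4.1}$$

So $(v_n)$ is a minimizing sequence for $(\mathcal P_g)$. By Theorems 4.1 and 4.2, it is bounded in $\mathrm{BV}(Q)$, and each of its subsequences has a further subsequence converging to $u$. Hence $v_n\to u$ weakly\*, and so does $u_n=2v_n-u$. □

## 5. Conclusion.

The well-posedness of the model of [5] follows from textbook properties of BV, one application of the direct method and inequality (4.1). Of the infimal convolution, only its definition and its convexity are used. The perturbed problems need no estimates of their own. The midpoint argument relies on uniqueness of the limit solution, which is also the setting of the stability theorem in [5]. The optimality conditions of [5, Section 5] are a separate matter and are not treated here.

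## REFERENCES

Numbered statements in works listed with an arXiv identifier refer to the arXiv version.

[1] R. Acar and C. R. Vogel, *Analysis of bounded variation penalty methods for ill-posed problems*, Inverse Problems, 10 (1994), pp. 1217–1229.

[2] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[3] G. Beer and R. Lucchetti, *Convex optimization and the epi-distance topology*, Trans. Amer. Math. Soc., 327 (1991), pp. 795–813.

[4] M. Benning and M. Burger, *Ground states and singular vectors of convex variational regularization methods*, Methods Appl. Anal., 20 (2013). arXiv:1211.2057.

[5] M. Bergounioux and E. Papoutsellis, *An anisotropic inf-convolution BV type model for dynamic reconstruction*, SIAM J. Imaging Sci., 11 (2018).

[6] K. Bredies and M. Holler, *Higher-order total variation approaches and generalisations*, Inverse Problems, 36 (2020). arXiv:1912.01587.

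[7] A. Chambolle and P.-L. Lions, *Image recovery via total variation minimization and related problems*, Numer. Math., 76 (1997), pp. 167–188.

[8] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, 1976.

[9] Y. Gao and K. Bredies, *Infimal convolution of oscillation total generalized variation for the recovery of images with structured texture*, SIAM J. Imaging Sci., 11 (2018). arXiv:1710.11591.

[10] M. Hintermüller, M. Holler, and K. Papafitsoros, *A function space framework for structural total variation regularization with applications in inverse problems*, Inverse Problems, 34 (2018). arXiv:1710.01527.

[11] M. Holler, R. Huber, and F. Knoll, *Coupled regularization with multiple data discrepancies*, Inverse Problems, 34 (2018). arXiv:1711.11512.

[12] M. Holler and K. Kunisch, *On infimal convolution of TV-type functionals and applications to video and image reconstruction*, SIAM J. Imaging Sci., 7 (2014), pp. 2258–2300.

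[13] V. Maz'ya, *Sobolev Spaces with Applications to Elliptic Partial Differential Equations*, 2nd ed., Springer, 2011.
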